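# Inertial block-iterative schemes for a class of variational inequalities: the exact range of constant inertia for seven or more proximal mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** *We study selective inertial block-iterative schemes for a strongly monotone, Lipschitz continuous variational inequality over the common fixed points of finitely many mappings in a Hilbert space. Their strong convergence is known when the inertial term is negligible relative to the steepest-descent step. We ask which constant inertial parameters $\theta\in[0,1)$ can be used without this condition. For $s\ge7$ proximal mappings, such as metric projections, applied in a fixed order with constant relaxation, we give a necessary and sufficient condition for convergence on all problems. For $s\ge9$ and no relaxation, it reads $(1+2\theta)\cos^s(\pi/s)<1$. When metric projections are selected within $s$ fixed blocks, without relaxation, the threshold is asymptotic to $\pi^2/(4s)$ as $s\to\infty$. For general demiclosed strongly quasi-nonexpansive mappings and variable blocks, we prove strong convergence in a smaller range of parameters.*

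**Key words:** Variational inequality · fixed point · block-iterative scheme · inertia · cyclic projections · Zames–Falb multiplier.

**2020 AMS Classification:** 47H09, 47J25, 65K15, 90C25.

## 1. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and identity $I$. Throughout, $T_i$, $i\in L:=\{1,\dots,m\}$, are demiclosed $\rho$-strongly quasi-nonexpansive mappings on $H$, with $\rho>0$, that have a common fixed point. The mapping $F:H\to H$ is $\eta$-strongly monotone and $l$-Lipschitz continuous. We seek the unique point

$$p_*\in C:=\bigcap_{i\in L}\mathrm{Fix}(T_i)\quad\text{with}\quad\langle Fp_*,p_*-p\rangle\le0\quad\forall p\in C.\tag{1.1}$$

For nonexpansive mappings, Yamada [16] introduced the hybrid steepest-descent method

$$x^{k+1}=(I-t_k\mu F)T_m\cdots T_1x^k,\tag{1.2}$$

whose steps satisfy, among other requirements,

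(t) $t_k\in(0,1)$, $t_k\to0$ and $\sum_kt_k=\infty$.

Cegielski and Zalas [7] applied only the mapping with the largest residual, under regularity assumptions. Buong [6] avoided those assumptions in a scheme built on the block-iterative method of Aleyner and Reich [1].

Anh [3] added inertia. In that paper, the point $u^k=x^k+\theta_k(x^k-x^{k-1})$ passes through $s$ blocks, with one mapping selected in each. The resulting point $y^{k,s}$ is used in one of the updates

$$x^{k+1}=(1-\alpha_k)(I-t_k\mu_kF)x^k+\alpha_ky^{k,s},\tag{1.3}$$

$$x^{k+1}=(I-\alpha_kt_k\mu_kF)y^{k,s}.\tag{1.4}$$

Here $\alpha_k\le1$ is bounded away from zero, and $\mu_k\in[\eta/l^2,1/\eta]$ is adaptive. Theorems 3.3 and 3.4 of [3] assert strong convergence under (t), $0\le\theta_k\le\theta<1$, and the following condition, used earlier in [13]:

(c3) $\theta_k\|x^k-x^{k-1}\|/t_k\to0$.

This condition involves the iterates, and it is enforced by reducing $\theta_k$ during the computation. It does not tell us which constant values of $\theta_k$ are safe.

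Conditions on the parameters alone go back to the bound $1/3$ of Alvarez and Attouch [2]; see also [5]. Maingé [9] combined inertia with regularization to obtain strong convergence to a fixed point of minimal norm. For $x^{k+1}=(1-\lambda)u^k+\lambda Ru^k$, with $R$ demiclosed and quasi-nonexpansive, Maulén, Fierro and Peypouquet [10] prove weak convergence when $\lambda(1-\theta+2\theta^2)<(1-\theta)^2$. A sweep of $s$ projections has this form with $\lambda=s/(s+1)$, which gives

$$s\theta(1+\theta)<(1-\theta)^2.\tag{1.5}$$

For many arbitrary convex sets, this is the best condition on a constant $\theta$ that we know of. It forces $\theta<1/s$.

In this paper, we go beyond both (c3) and (1.5).

- Theorem 3.2 treats the general setting of [3]. It requires (c3) only for the part of $\theta_k$ above a bound of type (1.5). Its proof adapts the technique of [2,10].
- Theorem 3.4, our main result, treats $s=m\ge7$ proximal mappings in a fixed order. It gives a necessary and sufficient condition on constant inertia and relaxation for strong convergence on all problems.
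- Theorem 3.5 shows that, for update (1.4) and $s\ge9$, this condition is
$$\theta<\theta^*_s:=\tfrac12\big(\cos^{-s}(\pi/s)-1\big).\tag{1.6}$$
For ten sets, the admissible range grows from about $0.079$ in (1.5) to about $0.326$.
- Theorem 3.6 treats update (1.4) with metric projections selected within $s$ fixed blocks of any sizes. The threshold is asymptotic to $\pi^2/(4s)$.

Theorem 3.4 says that, in its setting, convex sets tolerate exactly as much inertia as linear subspaces. The corresponding statement for the heavy-ball method is false [8].

Our proof uses the multipliers of Zames and Falb [17] and Willems and Brockett [15], which Lessard, Recht and Packard [8] brought into optimization. The new ingredient is a family of fractional multipliers, one for each block, that reduces a whole sweep to one scalar inequality.

Section 2 contains terminology and two lemmas on multipliers. Section 3 presents the scheme and the convergence theorems. Section 4 gives an application and examples.

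## 2. Preliminaries

A mapping $T$ on $H$ is called:

- *$\rho$-strongly quasi-nonexpansive*, if $\mathrm{Fix}(T)\neq\emptyset$ and $\|Tx-p\|^2\le\|x-p\|^2-\rho\|Tx-x\|^2$ for all $x\in H$ and $p\in\mathrm{Fix}(T)$;
- *demiclosed*, if $x^k\rightharpoonup x$ and $Tx^k-x^k\to0$ imply $Tx=x$;
- *proximal*, if there is a proper lower semicontinuous convex function $f$ with $x-Tx\in\partial f(Tx)$ for all $x$.

The fixed points of a proximal mapping are the minimizers of $f$. If one exists, the mapping is demiclosed and $1$-strongly quasi-nonexpansive [4]. The metric projection $P_Q$ onto a nonempty closed convex set $Q$ is proximal, and $I-P_Q$ is the gradient of $\frac12\mathrm{dist}^2(\cdot,Q)$. We write $[a]_+=\max\{a,0\}$.

We identify a sequence $(y^k)_{k\ge0}$ in $H$ with the formal series $y=\sum_ky^kw^k$, and put

$$\langle g,y\rangle_n=\sum_{k=0}^n\langle g^k,y^k\rangle,\qquad\|y\|_n^2=\langle y,y\rangle_n.$$

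A *multiplier* is a function $A$ with real Taylor coefficients that is analytic near the closed unit disc. Its maximum modulus on the disc is denoted by $\|A\|_\infty$. The first $n+1$ coefficients of $Ay$ depend only on those of $y$. Moreover,

$$\|Ay\|_n\le\|A\|_\infty\|y\|_n,\qquad A=A(1)+(1-w)\tilde A,\tag{2.1}$$

where $\tilde A$ is again a multiplier. The inequality follows from Parseval's identity.

We call a multiplier *admissible* if it is a positive multiple of

$$1-\sum_{j\ge1}a_jw^j,\qquad a_1\ge a_2\ge\dots\ge0,\qquad\sum_ja_j\le1.\tag{2.2}$$

The first lemma is a form of the inequality in [15,17]. The use of factors with monotone coefficients has a counterpart in Vigon's work on Wiener–Hopf factorization [14].

**Lemma 2.1** *Let $f:H\to[0,\infty]$ be convex with $f(0)=0$, and let $g^k\in\partial f(y^k)$ for $k\ge0$. If $A$ and $B$ are admissible, then for every $n$*

$$\langle Bg,Ay\rangle_n\ge A(1)B(1)\langle g,y\rangle_n\ge0.$$

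*Proof.* We may take $A$ and $B$ of the form (2.2), with coefficients $a_j$ and $b_j$. Let $\mathbf A$ and $\mathbf B$ be their lower triangular Toeplitz matrices of order $n+1$, and let $S=\mathbf B^{\mathsf T}\mathbf A$. Then $\langle Bg,Ay\rangle_n=\sum_{i,j}S_{ij}\langle g^i,y^j\rangle$. For $i>j$,

$$S_{ij}=-a_{i-j}+\sum_{k=1}^{n-i}b_ka_{i-j+k}\le0,$$

and the case $i<j$ is symmetric.

The row sums of $\mathbf A$ form a nonincreasing vector with entries at least $A(1)\ge0$. Applying $\mathbf B^{\mathsf T}$ to this vector shows that each row sum of $S$ is at least $A(1)B(1)$. By symmetry, so is each column sum.

Put $f_i^*=\langle g^i,y^i\rangle-f(y^i)\ge0$. We have $\langle g^i,y^j\rangle\le f_i^*+f(y^j)$, with equality for $i=j$. Therefore

$$\langle Bg,Ay\rangle_n\ge\sum_{i,j}S_{ij}\big(f_i^*+f(y^j)\big)\ge A(1)B(1)\sum_i\big(f_i^*+f(y^i)\big).\qquad\square$$

**Lemma 2.2** *Let $0\le q'\le q<r<1$, $\beta\in(0,1]$ and $\kappa\in[0,1]$. If*

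$$2(\beta-q/r)(1-q/r)\ge\beta(1-\beta),\tag{2.3}$$

*then $(1-rw)^\beta\big(\frac{1-q'w}{1-qw}\big)^\kappa$ is admissible.*

*Proof.* Write $(1-w)^\beta=1-\sum_jc_jw^j$. The $c_j$ are nonnegative and nonincreasing, with $c_1=\beta$ and $c_2=\beta(1-\beta)/2$. For $0\le x\le q/r$,

$$\frac{(1-w)^\beta}{1-xw}=1-\sum_ja_jw^j,\qquad a_1=\beta-x,\qquad a_j=c_j+xa_{j-1}\quad(j\ge2).$$

By (2.3), $a_1\ge0$ and $a_1-a_2=(1-x)(\beta-x)-c_2\ge0$. By induction, the $a_j$ are nonnegative and nonincreasing. Letting $w\uparrow1$ gives $\sum_ja_j=1$. Replacing $w$ by $rw$, we see that $(1-rw)^\beta/(1-xw)$ has the form (2.2) for every $x\in[0,q]$.

The form (2.2) is preserved by averaging. So it suffices to write $\big(\frac{1-q'w}{1-qw}\big)^\kappa$ as an average of functions $1/(1-xw)$ with $x\in[0,q]$.

Let $\pi_\kappa$ be the beta distribution with parameters $\kappa$ and $1-\kappa$, or the point mass at $\kappa$ if $\kappa\in\{0,1\}$. Comparing coefficients gives $(1-u)^{-\kappa}=\int(1-\tau u)^{-1}d\pi_\kappa(\tau)$. With $u=(q-q')w/(1-q'w)$, this becomes

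$$\Big(\frac{1-q'w}{1-qw}\Big)^\kappa=\int\frac{1-q'w}{1-q_\tau w}\,d\pi_\kappa(\tau),\qquad q_\tau=q'+\tau(q-q').$$

Each integrand is a convex combination of $1$ and $1/(1-q_\tau w)$. $\square$

## 3. Main results

The following scheme contains both (1.3) and (1.4).

**Main scheme:**

**St.0** Take $x^{-1},x^0\in H$ and an integer $s\ge1$. Put $k:=0$.

**St.1** Take $\theta_k\ge0$ and put $u^k=x^k+\theta_k(x^k-x^{k-1})$.

**St.2** Take nonempty blocks with $L_1^k\cup\dots\cup L_s^k=L$. Put $y^{k,0}=u^k$ and, for $t=1,\dots,s$,

$$y^{k,t}=T_{i(k,t)}y^{k,t-1},\qquad i(k,t)\in\arg\max_{i\in L_t^k}\|T_iy^{k,t-1}-y^{k,t-1}\|.\tag{3.1}$$

**St.3** Take $\alpha_k\in(0,1]$ and $v^k\in\{x^k,y^{k,s}\}$, and put

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_ky^{k,s}-\gamma_kFv^k.\tag{3.2}$$

Increase $k$ by one and go to St.1.

We assume that $\gamma_k>0$, $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. The parameters may depend on the iterates.

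**Remark**

1. Update (1.4) is (3.2) with relaxation $1$, $v^k=y^{k,s}$ and $\gamma_k$ comparable to $t_k$. Update (1.3) is (3.2) with $v^k=x^k$ and $\gamma_k=(1-\alpha_k)t_k\mu_k$, which is comparable to $t_k$ if $\sup_k\alpha_k<1$. Some such restriction is needed in (1.3), since $F$ disappears from it when $\alpha_k=1$. The assumption $\rho>0$ is also used in the proofs of [3].

In each proof we choose reference values $\vartheta_k\in[0,1)$ and write

$$d^k=x^k-x^{k-1},\quad g^{k,t}=y^{k,t-1}-y^{k,t},\quad h^k=-\gamma_kFv^k,\quad\varepsilon^k=(\theta_k-\vartheta_k)d^k,$$

$$N_k=\|x^k-p_*\|^2+\|d^k\|^2,\qquad R_k^2=\|d^k\|^2+\sum_{t=1}^s\|g^{k,t}\|^2,$$

$$E_k=\|h^k\|^2+\|\varepsilon^k\|^2+\|\varepsilon^k\|\,\|x^k-p_*\|.$$

The letter $M$ denotes positive constants that do not depend on the iteration indices. All our convergence results follow from one estimate.

**Lemma 3.1** *Suppose that $\|\varepsilon^k\|=o(\gamma_k)$. Suppose also that there are $K\ge1$ and $\tau_k\in[1/K,K]$ such that, for all $0\le n_0\le n$,*

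$$N_{n+1}+\sum_{k=n_0}^nR_k^2\le KN_{n_0}+\sum_{k=n_0}^n\big(KE_k+\tau_k\langle h^k,x^k-p_*\rangle\big).\tag{3.3}$$

*Then $x^k$ converges strongly to $p_*$.*

*Proof.* Put $G_k=\langle Fp_*,p_*-x^k\rangle$. Since $\|v^k-x^k\|\le M(R_k+\|\varepsilon^k\|)$, the properties of $F$ give

$$\langle Fv^k,x^k-p_*\rangle\ge\tfrac\eta2\|x^k-p_*\|^2-G_k-M(R_k^2+\|\varepsilon^k\|^2)$$

and $E_k\le o(\gamma_k)(1+\|x^k-p_*\|^2+R_k^2)$. Hence, with $c=\eta/(8K)$ and for large $k$,

$$KE_k+\tau_k\langle h^k,x^k-p_*\rangle\le\gamma_k\big(-2cN_k+K[G_k]_++MR_k^2+o(1)\big).$$

Suppose that a number $\delta>0$ admits a constant $M_\delta$ with

$$K[G_k]_+\le cN_k+\delta+M_\delta R_k^2\quad\text{for all large }k.\tag{3.4}$$

As $\gamma_k\to0$, the left side of (3.3) absorbs the terms containing $\gamma_kR_k^2$. Thus, for all large $n_0$ and all $n\ge n_0$,

$$N_{n+1}\le KN_{n_0}+\sum_{k=n_0}^n\gamma_k(2\delta-cN_k).$$

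Since $\sum_k\gamma_k=\infty$, we have $N_k\le3\delta/c$ infinitely often. For large $n$, let $n_0$ be the last such index not exceeding $n$. Then $N_{n+1}\le3K\delta/c+2\delta\gamma_{n_0}$, and so

$$\limsup_{k\to\infty}N_k\le3K\delta/c.\tag{3.5}$$

By Young's inequality, (3.4) holds for some $\delta$. Hence $\{x^k\}$ is bounded.

It remains to prove (3.4) for every $\delta>0$. If it fails, there are $k_j\to\infty$ with $KG_{k_j}>\delta+jR_{k_j}^2$. Then $R_{k_j}\to0$, and we may assume $x^{k_j}\rightharpoonup\tilde p$. Given $i\in L$, choose $r_j$ with $i\in L^{k_j}_{r_j}$. We have $y^{k_j,r_j-1}\rightharpoonup\tilde p$ and, by (3.1),

$$\|T_iy^{k_j,r_j-1}-y^{k_j,r_j-1}\|\le R_{k_j}\to0.$$

Demiclosedness gives $\tilde p\in C$. Then $G_{k_j}\to\langle Fp_*,p_*-\tilde p\rangle\le0$, a contradiction. So (3.5) holds for every $\delta>0$. $\square$

We first consider general mappings and variable blocks. In view of Remark 1, the case $\theta=0$ of the next theorem gives the strong convergence results of [3].

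**Theorem 3.2** *Let $0<\underline\alpha\le\alpha_k\le\alpha\le1$, and let $\theta\in[0,1)$ satisfy*

$$(1+\alpha\theta)(\alpha+\alpha\theta-1)<\frac\rho s(1-\alpha\theta)^2.\tag{3.6}$$

*If $[\theta_k-\theta]_+\|x^k-x^{k-1}\|=o(\gamma_k)$, in particular if $\theta_k\in[0,\theta]$, then the main scheme converges strongly to $p_*$.*

*Proof.* Increasing $\theta$ slightly if necessary, we may assume that $a:=\alpha\theta>0$. Choose $\sigma\in(0,\rho/s)$ such that (3.6) holds with $\sigma$ in place of $\rho/s$. Put $\vartheta_k=\min\{\theta_k,\theta\}$, $\alpha_{-1}=\alpha$ and

$$\varphi_k=\|x^k-p_*\|^2,\qquad z^k=y^{k,s}-x^k,\qquad e_k=\|d^k\|^2/\alpha_{k-1}.$$

Let $\mathcal E_k$ denote any term of modulus at most $M\big(E_k+(\|h^k\|+\|\varepsilon^k\|)R_k\big)$. We have

$$\begin{aligned}
\varphi_{k+1}&=(1-\alpha_k)\varphi_k+\alpha_k\|y^{k,s}-p_*\|^2-\alpha_k(1-\alpha_k)\|z^k\|^2+2\langle h^k,x^k-p_*\rangle+\mathcal E_k,\\
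\|y^{k,s}-p_*\|^2&\le\|u^k-p_*\|^2-\sigma\|y^{k,s}-u^k\|^2-(\rho-s\sigma)\textstyle\sum_t\|g^{k,t}\|^2,\\
\|u^k-p_*\|^2&=\varphi_k+\vartheta_k(\varphi_k-\varphi_{k-1})+\vartheta_k(1+\vartheta_k)\|d^k\|^2+\mathcal E_k,\\
\|y^{k,s}-u^k\|^2&\ge(1-a)\|z^k\|^2-\tfrac{1-a}{a}\vartheta_k^2\|d^k\|^2+\mathcal E_k.
\end{aligned}$$

Also, $\alpha_k\|z^k\|^2=e_{k+1}+\mathcal E_k$. Set $\kappa=\alpha+a+\sigma(1-a)$ and $Y_k=\varphi_k-\varphi_{k-1}+\kappa e_k$. Combining these relations gives

$$\begin{aligned}\varphi_{k+1}-\varphi_k+\big(\sigma(1-a)+1-\alpha\big)e_{k+1}\le{}&a[Y_k]_+-\underline\alpha(\rho-s\sigma)\textstyle\sum_t\|g^{k,t}\|^2\\&+2\langle h^k,x^k-p_*\rangle+\mathcal E_k.\end{aligned}$$

By the choice of $\sigma$, the coefficient of $e_{k+1}$ is larger than $a\kappa$.

Let $V_k=\varphi_k+\frac a{1-a}[Y_k]_+$, so that $\varphi_k\le V_k\le MN_k$. Put $\tau'_k=1/(1-a)$ if $Y_{k+1}\ge0$, and $\tau_k'=1$ otherwise. Then

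$$V_{k+1}\le\varphi_k+\tau_k'(\varphi_{k+1}-\varphi_k+a\kappa e_{k+1}).$$

Consequently, for some $c>0$,

$$V_{k+1}+c\Big(\|d^{k+1}\|^2+\sum_t\|g^{k,t}\|^2\Big)\le V_k+2\tau_k'\langle h^k,x^k-p_*\rangle+\mathcal E_k.$$

Sum from $n_0$ to $n$ and absorb the terms $(\|h^k\|+\|\varepsilon^k\|)R_k$ by Young's inequality. This gives (3.3), and Lemma 3.1 applies. $\square$

To pass beyond (3.6), fix $\alpha\in(0,1]$ and $\theta\in[0,1)$. We replace (c3) by

(c4) $\alpha_k=\alpha$ and $|\theta_k-\theta|\,\|x^k-x^{k-1}\|=o(\gamma_k)$.

This condition holds automatically for constant parameters. From now on $\vartheta_k=\theta$. Put $q=\theta/(1+\theta)<1/2$, $q'=1-\alpha$ and

$$\Gamma(w)=\frac{\alpha(1+\theta-\theta w)}{1-(1-\alpha)w}=\alpha(1+\theta)\frac{1-qw}{1-q'w}.$$

Note that $\Gamma(1)=1$. For $r\in(0,1)$, $\beta,\delta>0$ and $t=1,\dots,s$, define the multipliers

$$A_t=(1-rw)^{\beta+\delta}\,\Gamma^{-(s-t)/s},\qquad B_t=(1-rw)^\beta\,\Gamma^{-(s-t+1)/s},$$

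$$D=(1-rw)^\delta,\qquad\Phi(\zeta)=\frac{\Gamma(\zeta^s)^{-1/s}-\zeta}{D(\zeta^s)}.$$

All powers are principal. Given a starting index $n_0$, put

$$y_t=\sum_{k\ge0}(y^{n_0+k,t}-p_*)w^k,\qquad g_t=y_{t-1}-y_t.$$

**Lemma 3.3** *Let $\alpha_k=\alpha$. Then (3.3) holds, provided that there are $\nu\ge0$ and $c>0$ such that*

(a) *$\langle B_tg_t,A_ty_t\rangle_n\ge-\nu\|B_tg_t\|_n^2$ for all $n_0,n\ge0$ and $t=1,\dots,s$;*

(b) *$\operatorname{Re}\Phi(\zeta)-2\nu|\Phi(\zeta)|^2\ge c|1-\zeta|^2$ for $|\zeta|=1$.*

*Proof.* By shifting the index and translating, we may take $n_0=0$ and $p_*=0$. Let $x,h,\varepsilon$ be the series with coefficients $x^k,h^k,\varepsilon^k$, $k\ge0$, and put $Q^2=N_0+\|h\|_n^2+\|\varepsilon\|_n^2$. The scheme gives

$$(1-q'w)x=x^0+\alpha wy_s+wh,\qquad y_0=(1+\theta-\theta w)x-\theta x^{-1}+\varepsilon.\tag{3.7}$$

Put $a_t=A_ty_t$ and $b_t=B_tg_t$. Then

$$b_t=D^{-1}(a_{t-1}-\Gamma^{-1/s}a_t)\quad(t\ge2),\qquad b_1=D^{-1}(wa_s-\Gamma^{-1/s}a_1)+z,$$

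where

$$z=(1-rw)^\beta\big[(x^0+wh)/\alpha+\Gamma^{-1}(\varepsilon-\theta x^{-1})\big],\qquad\|z\|_n\le MQ.$$

Interlace the sequences by setting $a(\zeta)=\sum_t\zeta^{t-1}a_t(\zeta^s)$ and $b(\zeta)=\sum_t\zeta^{t-1}b_t(\zeta^s)$. The $s$ relations become the single relation

$$b(\zeta)=z(\zeta^s)-\Phi(\zeta)a(\zeta).$$

Let $\bar a$ be the polynomial formed by the first $s(n+1)$ terms of $a$. Let $J^2$ be the sum of the squared norms of all coefficients of $(1-\zeta)\bar a$. Summing (a) over $t$ gives, with $n'=s(n+1)-1$,

$$\langle\Phi\bar a,\bar a\rangle_{n'}-2\nu\|\Phi\bar a\|_{n'}^2\le\langle z,a_1\rangle_n+2\nu\|z\|_n^2.$$

By Parseval's identity in the complexification of $H$, the left side is at least the mean of $(\operatorname{Re}\Phi-2\nu|\Phi|^2)\|\bar a\|^2$ over the unit circle. Hence (b) yields

$$cJ^2\le\langle z,a_1\rangle_n+MQ^2.\tag{3.8}$$

Next we bound the left side of (3.3). Up to sign, the coefficients of $(1-\zeta)\bar a$ are the first coefficient of $\bar a$, its successive differences, and its last coefficient. Therefore

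$$\|a_t-a_s\|_n+\|(1-w)a_t\|_n+\|a_t^0\|+\|a_t^n\|\le MJ.\tag{3.9}$$

The number $\mu=A_t(1)=(1-r)^{\beta+\delta}$ does not depend on $t$. Applying (2.1) to $1/A_t$ gives $\|y_t-a_t/\mu\|_n\le MJ$. So (3.9) also holds for $y_1,\dots,y_s$ in place of $a_1,\dots,a_s$. By (3.7),

$$(1-q'w)(x-y_s)=x^0+wh-(1-w)y_s,$$

and hence

$$\|x-y_s\|_n+\|a_1-\mu x\|_n\le M(J+Q).\tag{3.10}$$

Since $d^{k+1}=\alpha(y^{k,s}-x^k)+h^k$ and $g^{k,1}=x^k+\theta d^k+\varepsilon^k-y^{k,1}$, it follows that

$$N_{n+1}+\sum_{k=0}^nR_k^2\le M(J^2+Q^2).\tag{3.11}$$

Finally, (2.1) lets us write

$$z=(1-r)^\beta\big[(x^0+h)/\alpha+\varepsilon-\theta x^{-1}\big]+(1-w)\tilde z,\qquad\|\tilde z\|_n\le MQ.$$

Summation by parts and (3.9) give $|\langle(1-w)\tilde z,a_1\rangle_n|\le MQJ$. The constant terms $x^0$ and $x^{-1}$ pair only with $a_1^0$, so they also contribute at most $MQJ$. Using (3.10) for the remaining terms, we obtain

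$$\langle z,a_1\rangle_n\le\frac{\mu(1-r)^\beta}{\alpha}\langle h,x\rangle_n+M\sum_{k=0}^n\|\varepsilon^k\|\,\|x^k\|+MQ(J+Q).$$

Insert this into (3.8), absorb $MQJ$ by Young's inequality, and use (3.11). This proves (3.3), with constant $\tau_k$. $\square$

We can now prove the main result.

**Theorem 3.4** *Let $s=m\ge7$, $L_t^k=\{t\}$, $\alpha\in(0,1]$ and $\theta\in[0,1)$. Consider the condition*

$$\operatorname{Re}\big[(-w\Gamma(w))^{-1/s}\big]>\cos\frac\pi s\qquad\text{for all }|w|=1,\ w\ne1.\tag{3.12}$$

(i) *If (3.12) holds and $T_1,\dots,T_s$ are proximal, then the main scheme with (c4) converges strongly to $p_*$.*

(ii) *If (3.12) fails, there are orthogonal projections $T_t$ onto subspaces of $\mathbb R^{2s}$, a symmetric positive definite $F$, and initial points for which the scheme with $\alpha_k=\alpha$ and $\theta_k=\theta$ does not converge to $p_*$. For $v^k=y^{k,s}$, this happens for every $\{\gamma_k\}$. For $v^k=x^k$, it happens whenever $\sum_k\gamma_k^2$ is small enough.*

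*Proof.* (i) If $\alpha(1+\theta)\le1$, then (3.6) holds and Theorem 3.2 applies. So let $\alpha(1+\theta)>1$, which means $q'<q$. Take

$$\delta=2/s,\qquad\beta=1-2/s,\qquad2q\le r<1.$$

Inequality (2.3) holds for the exponent $\beta+\delta=1$. It also holds for the exponent $\beta$, because $\beta^2\ge25/49>1/2$ and

$$2(\beta-q/r)(1-q/r)\ge\beta-\tfrac12\ge\beta(1-\beta).$$

By Lemma 2.2, all $A_t$ and $B_t$ are admissible. We have $g^{k,t}\in\partial f_t(y^{k,t})$ for a convex function $f_t$ minimized at $p_*$. Lemma 2.1, applied to $f_t(p_*+\cdot)-f_t(p_*)$, gives (a) with $\nu=0$.

We now prove (b) for $r$ close to $1$. By symmetry, it suffices to consider $w=\zeta^s=e^{\mathrm i\omega}$ with $\omega\in[0,\pi]$. Then $\zeta=e^{\mathrm i(\omega+2\pi j)/s}$ for some $0\le j<s$. Put

$$\chi_r=\frac2s\arg(1-re^{-\mathrm i\omega}),\qquad\psi=-\arg\Gamma(w).$$

The angle $\chi_r$ is nondecreasing in $r$ and lies in $[0,(\pi-\omega)/s]$. It is strictly below the right endpoint when $\omega<\pi$. Since $q'<q$, we also have

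$$0\le\psi\le\arg(1+\theta-\theta e^{-\mathrm i\omega})\le\theta\omega.$$

In this notation,

$$|D(w)|\operatorname{Re}\Phi(\zeta)=|\Gamma(w)|^{-1/s}\cos\Big(\chi_r+\frac\psi s\Big)-\cos\Big(\chi_r+\frac{\omega+2\pi j}s\Big).\tag{3.13}$$

Let $\Lambda_r(\omega)$ be the right side for $j=0$.

First consider small $\omega$. From $|\Gamma(w)|^2\le|1+\theta-\theta w|^2\le1+2\omega^2$ we get $|\Gamma(w)|^{-1/s}\ge1-\omega^2/s$. The mean value theorem then gives

$$\Lambda_r(\omega)\ge\frac\omega s\big((1-\theta)\sin\chi_r-\omega\big).$$

The derivative of $\chi_r$ at $\omega=0$ is $2r/(s(1-r))$, which tends to infinity as $r\uparrow1$. Hence there are $r_0<1$ and $\omega_0>0$ with $(1-\theta)\sin\chi_{r_0}\ge2\omega$ on $[0,\omega_0]$. By monotonicity in $r$, we have $\Lambda_r(\omega)\ge\omega^2/s$ on this interval for all $r\in[r_0,1)$.

On $[\omega_0,\pi]$, we have $\chi_r\to(\pi-\omega)/s$ uniformly as $r\uparrow1$. So $\Lambda_r$ converges uniformly there to

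$$|\Gamma(w)|^{-1/s}\cos\frac{\pi-\omega+\psi}s-\cos\frac\pi s=\operatorname{Re}\big[(-w\Gamma(w))^{-1/s}\big]-\cos\frac\pi s>0.$$

We can therefore fix $r<1$ and $c'>0$ with $\Lambda_r(\omega)\ge c'\omega^2$ on $[0,\pi]$.

For $j\ne0$, the last cosine in (3.13) is at most $\cos(\pi/s)$. Also $\cos(\pi/s)\le\cos(\chi_r+\omega/s)$, strictly so when $\omega<\pi$. Thus (3.13) is positive on all of $[0,\pi]$ for these $j$, and hence bounded away from zero. This proves (b). Lemmas 3.3 and 3.1 give (i).

(ii) Let (3.12) fail at $w$, and put $\zeta=e^{\mathrm i\pi/s}(-w\Gamma(w))^{-1/s}$. Then $\zeta^s=1/(w\Gamma(w))$, and $\zeta$ lies in the triangle with vertices $0$, $1$ and $e^{2\pi\mathrm i/s}$. The equation $w\Gamma(w)=1$ is equivalent to $(1-w)(1-\alpha\theta w)=0$, which is false here. Hence $0<|\zeta|<1$.

Write $\zeta=\sum_{j=0}^{s-1}\lambda_je^{2\pi\mathrm ij/s}$ as a convex combination. Regard $H=\mathbb C^s$ as a real Hilbert space, and let $(\cdot,\cdot)$ be its Hermitian product, linear in the first argument. The unit vectors

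$$e_t=\big(\sqrt{\lambda_j}\,e^{-2\pi\mathrm ijt/s}\big)_{j=0}^{s-1}$$

satisfy $e_0=e_s$ and $(e_{t-1},e_t)=\zeta$. Such configurations are known from the study of Bargmann invariants [12].

Let $T_tx=(x,e_t)e_t$. Then $C=\{0\}$ and $y^{k,s}=\zeta^{s-1}(u^k,e_1)e_s$. Put $f=e_s-\zeta e_1$, so that $(f,e_1)=0$ and $(e_s,f)=1-|\zeta|^2>0$. The operator

$$Fx=x-(x,e_s)e_s+\frac{(x,f)}{1-|\zeta|^2}f$$

is Hermitian and positive definite. It satisfies $Fe_s=f$, so $(Fe_s,e_1)=0$.

The numbers $b_k=(x^k,e_1)$ obey

$$b_{k+1}=(1-\alpha)b_k+\alpha\zeta^s\big((1+\theta)b_k-\theta b_{k-1}\big)-\gamma_k(Fv^k,e_1).\tag{3.14}$$

The homogeneous recurrence has characteristic roots $w^{-1}$ and $\alpha\theta\zeta^sw$, and the second has modulus less than $1$. Choose $x^{-1},x^0\in\mathbb Ce_s$ with $b_{-1}=w$ and $b_0=1$.

If $v^k=y^{k,s}$, the last term of (3.14) vanishes. Then $b_k=w^{-k}$, and $x^k\not\to0$.

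If $v^k=x^k$, put $\Pi=I-T_s$, $\bar\gamma^2=\sum_k\gamma_k^2\le1$ and $X_n=\max_{k\le n}\|x^k\|$. From $\Pi x^{k+1}=(1-\alpha)\Pi x^k-\gamma_k\Pi Fx^k$ we get

$$\sum_{k\le n+1}\|\Pi x^k\|^2\le M\bar\gamma^2X_n^2.$$

We have $(Fx^k,e_1)=(F\Pi x^k,e_1)$, and the solutions of the homogeneous recurrence are bounded. So (3.14) and the Cauchy–Schwarz inequality give

$$|b_{n+1}-w^{-n-1}|\le M\bar\gamma^2X_n.$$

Since $\|x\|\le M(|(x,e_1)|+\|\Pi x\|)$, it follows that $X_{n+1}\le M+M\bar\gamma X_n$, with $M$ independent of $\{\gamma_k\}$. For small $\bar\gamma$, the sequence $X_n$ is thus bounded uniformly in $\bar\gamma$, and $|b_k|\ge1/2$ for all $k$. $\square$

For $\alpha=1$ and $s\ge9$, only the point $w=-1$ matters in (3.12).

**Theorem 3.5** *Let $s=m\ge9$, $L_t^k=\{t\}$, $\alpha_k=1$ and $\theta_k=\theta\in[0,1)$. The main scheme converges strongly to $p_*$ for all problems (1.1) with proximal mappings, all initial points and all allowed steps $\gamma_k$ if and only if*

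$$(1+2\theta)\cos^s(\pi/s)<1.\tag{3.15}$$

*The same equivalence holds for the class of metric projections.*

*Proof.* Inequality (3.15) is (3.12) at $w=-1$. By Theorem 3.4, it remains to show that (3.15) implies (3.12). The case $\theta=0$ is immediate, so let $\theta>0$.

The function $-x^{-2}\log\cos x$ increases on $(0,\pi/2)$. In particular, $\cos^s(\pi/s)$ increases with $s$. Thus

$$\frac{1+q}{1-q}=1+2\theta<\cos^{-9}(\pi/9)<1.751,$$

which gives $q<0.273$. Put $\kappa=\pi^{-2}\log(1+2\theta)=2\pi^{-2}\operatorname{artanh}q$. We have

$$(1+2q)^2\,\frac{\operatorname{artanh}q}{q}\le(1+2q)^2\Big(1+\frac{q^2}{3(1-q^2)}\Big)<2.46<\frac{\pi^2}4,$$

and therefore

$$q/(1+2q)^2>2\kappa.\tag{3.16}$$

By symmetry, take $w=-e^{\mathrm iy}$ with $y\in[0,\pi]$. Put

$$c=\cos y,\qquad U=1+2qc+q^2,\qquad W=1+3qc+2q^2>0.$$

The argument of $-w\Gamma(w)$ is $b=y+\arg(1+qe^{\mathrm iy})$. Since $db/dy=W/U$, it increases from $0$ to $\pi$. Consider

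$$Z(b)=\log\frac{1+2\theta}{|\Gamma(w)|}-\kappa b^2.$$

Differentiation gives

$$Z'(b)=\frac{q\sin y}{W}-2\kappa b,\qquad W^3Z''(b)=qU\big((1+2q^2)c+3q\big)-2\kappa W^3.$$

The last expression is a cubic in $c$ with negative leading coefficient. It is negative at $c=-1$ because $q<1/2$, and positive at $c=1$ by (3.16). So it has exactly one root in each of $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$.

Hence $Z$ is first convex and then concave on $[0,\pi]$. Since $Z(0)=Z'(0)=Z(\pi)=0$, we conclude that $Z\ge0$. For $0\le b<\pi$, this gives

$$\log|\Gamma(w)|\le\Big(1-\frac{b^2}{\pi^2}\Big)\log(1+2\theta)<-s\Big(1-\frac{b^2}{\pi^2}\Big)\log\cos\frac\pi s\le s\log\frac{\cos(b/s)}{\cos(\pi/s)}.$$

The last step again uses the monotonicity of $-x^{-2}\log\cos x$. The resulting inequality is (3.12). $\square$

When a block contains several sets, its selected projection need not be proximal, or even continuous. Nevertheless, the threshold is the same to first order.

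**Theorem 3.6** *Let $T_i=P_{C_i}$ be metric projections, let the blocks $L_t^k=L_t$ be independent of $k$, and let $\alpha=1$.*

(i) *For every $c\in(0,\pi^2/4)$ there is $s_0$, depending only on $c$, such that the main scheme with (c4) converges strongly to $p_*$ whenever $s\ge s_0$ and $0\le\theta\le c/s$.*

(ii) *This is false for every $c>\pi^2/4$.*

*Proof.* Since $s\theta_s^*\to\pi^2/4$, part (ii) follows from Theorem 3.5.

For (i), we first show that

$$\frac{\omega^2}2+\omega\sin\omega\ge\frac{\pi^2}4(1-\cos\omega)\qquad(\omega\in\mathbb R).\tag{3.17}$$

This is clear for $\omega=0$ and for $|\omega|\ge2\pi$. For $|\omega|=2x\in(0,2\pi)$, it says that $(x/\sin x)^2+2x\cot x\ge\pi^2/4$. The derivative of the left side is $2\cot x\,(1-x^2/\sin^2x)$. So its minimum is attained at $x=\pi/2$, where equality holds.

By (3.17) and $\sin\omega/\omega\ge-1/\pi$,

$$\frac{\omega^2}2+\omega\sin\omega-c(1-\cos\omega)\ge c_1\omega^2,\qquad c_1=\Big(1-\frac{4c}{\pi^2}\Big)\Big(\frac12-\frac1\pi\Big)>0.\tag{3.18}$$

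Fix $r\in(0,1)$ with $r/(1-r)\le c_1/2$, and take $\delta=1/(rs)$ and $\beta=4c/(rs)$. Below, $O$ and $o$ refer to $s\to\infty$. They are uniform in $t$, in $\theta\in[0,c/s]$ and on the closed unit disc.

For large $s$ we have $\beta+\delta\le1$ and $q/r\le\beta/4\le1/4$. So (2.3) holds for both exponents $\beta$ and $\beta+\delta$, and the multipliers $A_t,B_t$ are admissible.

By (3.1), $g^{k,t}$ is a subgradient of $\frac12\max_{i\in L_t}\mathrm{dist}^2(\cdot,C_i)$ at $y^{k,t-1}$. Moreover, $\langle g^{k,t},y^{k,t-1}-p_*\rangle\ge\|g^{k,t}\|^2$. Lemma 2.1 and $y_t=y_{t-1}-g_t$ give

$$\langle B_tg_t,A_ty_t\rangle_n\ge\big(A_t(1)B_t(1)-\|A_t\|_\infty\|B_t\|_\infty\big)\|g_t\|_n^2.$$

As $A_t=1+o(1)$ and $B_t=1+o(1)$, condition (a) holds with $\nu=o(1)$.

To verify (b), let $\zeta=e^{\mathrm i\lambda}$ with $|\lambda|\le\pi$. Put $\omega=s\lambda$, $w=e^{\mathrm i\omega}$ and $\chi=-\arg D(w)$. Then

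$$s\chi=\sum_{j\ge1}r^{j-1}\frac{\sin j\omega}{j},\qquad|s\chi-\sin\omega|\le\frac{c_1}2|\sin\omega|.$$

In particular, $e^{\mathrm i\chi}=1+O(|1-w|/s)$. We also have $|D(w)|=1+o(1)$ and

$$\Gamma(w)^{-1/s}-1=-\frac\theta s(1-w)\big(1+O(|1-w|/s)\big).$$

It follows that $|\Phi(\zeta)|=O(|\lambda|)$ and

$$|D(w)|\operatorname{Re}\Phi(\zeta)=\cos\chi\,(1-\cos\lambda)+\sin\chi\sin\lambda-\frac\theta s(1-\cos\omega)\big(1+O(1/s)\big).$$

If $|\omega|\le\sqrt s$, the right side equals

$$s^{-2}\Big[\frac{\omega^2}2+\omega s\chi-s\theta(1-\cos\omega)\Big]+o(1)\lambda^2,$$

which is at least $(c_1/2+o(1))\lambda^2$ by (3.18). If $|\omega|>\sqrt s$, the second and third terms are $o(1)\lambda^2$, so the right side is at least $(2/\pi^2+o(1))\lambda^2$.

Since $\nu=o(1)$ and $|1-\zeta|\le|\lambda|$, condition (b) holds for all large $s$. Lemmas 3.3 and 3.1 complete the proof. $\square$

**Remarks**

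2. The proofs of (3.3) do not use the form of $h^k$. Take $\gamma_k=0$ and $\theta_k=\theta$ in Theorem 3.4(i) or 3.6(i). Then (3.3) gives $\sum_k\|x^k-x^{k-1}\|^2<\infty$. So the summability condition assumed in the weak convergence result [3, Theorem 3.1] holds automatically in these ranges.

3. The proof of Theorem 3.4(ii) works for every $s\ge3$. The restriction $s\ge7$ is used only to verify (2.3) in part (i).

## 4. Applications and examples

Consider the networked system discussed in [3]. Each of $m$ users has a closed convex constraint set $C_i\subset\mathbb R^n$ and a strongly concave utility $f_i$ with Lipschitz continuous gradient. The sets have a common point, and the task is to

$$\text{maximize }\sum_{i\in L}f_i(x)\quad\text{over }x\in\bigcap_{i\in L}C_i.\tag{4.1}$$

This is (1.1) with $F=-\sum_i\nabla f_i$ and $T_i=P_{C_i}$. If the current point travels through the users in a fixed order, the scheme becomes

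$$x^{k+1}=(I-\gamma_kF)P_{C_m}\cdots P_{C_1}\big(x^k+\theta(x^k-x^{k-1})\big).\tag{4.2}$$

By Theorem 3.5, for $m\ge9$ it converges to the solution of (4.1) whenever $0\le\theta<\theta_m^*$. No regularity of the sets and no knowledge of $\eta$ or $l$ is needed. Table 1 evaluates the bounds (1.5) and (1.6).

| $s=m$ | 9 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|
| bound from (1.5) | 0.086 | 0.079 | 0.044 | 0.019 | 0.010 |
| exact threshold $\theta_s^*$ | 0.375 | 0.326 | 0.141 | 0.052 | 0.025 |

Table 1. Upper limits for constant inertia in (4.2), rounded to three decimals

Convex combinations of proximal mappings are proximal [11]. Theorems 3.4 and 3.5 therefore also give convergence when the users form $s$ fixed groups and each group averages its projections with fixed positive weights. If each group selects its most distant set instead, Theorem 3.6 applies for large $s$.

The next example shows that the order of the blocks must be fixed in Theorems 3.4–3.6. Let $H=\mathbb R^2$, $F=I$, $\alpha_k=1$, $v^k=y^{k,s}$, $s=m\ge3$ and $\theta_k=\theta>1/(s-1)$. Let $C_i$ be the line spanned by the unit vector $e_i$ at angle $(i-1)\phi$, where $\phi>0$ is small.

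Use the order $1,\dots,s$ for even $k$ and the reverse order for odd $k$. Start from $x^{-1}=e_s$ and $x^0=e_1$. Then $x^k=b_ke_1$ for even $k$ and $x^k=b_ke_s$ for odd $k$, where

$$b_{k+1}=(1-\gamma_k)\cos^{s-1}\phi\,\big[(1+\theta)b_k-\theta\cos((s-1)\phi)\,b_{k-1}\big].$$

For small $\phi$,

$$\lambda:=\cos^{s-1}\phi\,\big[1+\theta-\theta\cos((s-1)\phi)\big]=1+\tfrac12(s-1)\big(\theta(s-1)-1\big)\phi^2+O(\phi^4)>1.$$

If $\sup_k\gamma_k<1-1/\lambda$, induction gives $b_{k+1}\ge(1-\gamma_k)\lambda b_k\ge b_k$, and so $\|x^k\|\to\infty$.

On the other hand, (3.6) holds for $\alpha=\rho=1$ and $\theta=1/(s+3)$. For projections with variable blocks, the threshold therefore lies between $1/(s+3)$ and $1/(s-1)$. Fixing the blocks multiplies it asymptotically by $\pi^2/4$.

## 5. Conclusion

We have proved strong convergence of selective inertial block-iterative schemes for (1.1), in explicit parameter ranges, without assuming that the inertial term is negligible relative to the step. For at least seven proximal mappings in a fixed order, condition (3.12) describes exactly the constant parameters that work for all problems. For at least nine mappings and $\alpha=1$, it reduces to $(1+2\theta)\cos^s(\pi/s)<1$. For metric projections selected within fixed blocks and $\alpha=1$, the threshold is asymptotic to $\pi^2/(4s)$.

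We have not determined the exact range for fewer than seven mappings, or the exact selective threshold for a given $s$. The results concern convergence and make no claim about its speed.

## References

[1] A. Aleyner, S. Reich, Block-iterative algorithms for solving convex feasibility problems in Hilbert and in Banach spaces, J. Math. Anal. Appl. 343 (2008) 427-435.

[2] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001) 3-11.

[3] N.T.Q. Anh, Selective inertial block-iterative schemes for a class of variational inequalities and applications, East-West J. Math. 25(1) (2024) 61-78.

[4] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

[5] R.I. Boţ, E.R. Csetnek, C. Hendrich, Inertial Douglas-Rachford splitting for monotone inclusion problems, Appl. Math. Comput. 256 (2015) 472-487.

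[6] Ng. Buong, Steepest-descent block-iterative methods for a finite family of quasi-nonexpansive mappings, J. Ind. Manag. Optim., doi:10.3934/jimo.2021133.

[7] A. Cegielski, R. Zalas, Properties of a class of approximately shrinking operators and their applications, Fixed Point Theory 15(2) (2014) 399-426.

[8] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57-95.

[9] P.E. Maingé, Regularized and inertial algorithms for common fixed points of nonlinear operators, J. Math. Anal. Appl. 344 (2008) 876-887.

[10] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791.

[11] J.J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273-299.

[12] S.S. Pratapsi, J. Gouveia, L. Novo, E.F. Galvão, An elementary characterization of Bargmann invariants, preprint, 2025.

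[13] B. Tan, Z. Zhou, S. Li, Strong convergence of modified inertial Mann algorithms for nonexpansive mappings, arXiv:2001.07346.

[14] V. Vigon, Simplifiez vos Lévy en titillant la factorisation de Wiener-Hopf, Ph.D. thesis, INSA de Rouen, 2002.

[15] J.C. Willems, R.W. Brockett, Some new rearrangement inequalities having application in stability analysis, IEEE Trans. Automat. Control 13 (1968) 539-549.

[16] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam (2001) 473-504.

[17] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89-108.
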